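# Inertia Instead of Monotonicity: A Distributed First-Order Method for Tame Generalized Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single-loop, distributed, first-order method for generalized Nash games whose coupling constraints need not be shared. The private strategy sets are bounded boxes. The data have Lipschitz Hessians and are definable in an o-minimal structure, as polynomial and real-analytic data are. The method is Nesterov's iteration with momentum $k/(k+1)$, applied to a residual built from the players' Lagrangians. It needs no problem constants. Players exchange messages only with neighbours, apart from finitely many one-bit restart signals.

From almost every starting point, the strategies have finite length and converge. If the game is player-convex and satisfies the existence hypothesis of Debreu or of Rosen, the limit is a generalized Nash equilibrium, and the $k$-th iterate is an $O(k^{-r})$-equilibrium for any prescribed $r<1/12$. The exponent is universal, while the constant depends on the instance and the starting point. We assume no monotonicity, potential structure or nondegeneracy, and Lagrange multipliers need not exist.

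## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), each player $\nu=1,\dots,N$ takes the rivals' strategies $x^{-\nu}$ as given and solves

$$
\min_{x^\nu\in X_\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g^\nu(x^\nu,x^{-\nu})\le 0. \tag{1}
$$

Here $g^\nu$ has $m_\nu\ge0$ components, and $X_\nu$ is a bounded box, which we rescale to $[-1,1]^{n_\nu}$. Other private constraints are included in $g^\nu$. Write $X=\prod_\nu X_\nu\subset\mathbb R^n$, and let $\mathcal F_\nu(x^{-\nu})$ be the feasible set of (1).

**Definition 1.** A point $x\in X$ is an *$\varepsilon$-equilibrium* if, for every $\nu$,

$$
\|g^\nu(x)_+\|\le\varepsilon,\qquad \theta_\nu(x)\le\theta_\nu(\tilde x^\nu,x^{-\nu})+\varepsilon\quad\text{for all }\tilde x^\nu\in\mathcal F_\nu(x^{-\nu}).
$$

A $0$-equilibrium is a *generalized Nash equilibrium* (GNE).

**Assumption 1 (Player convexity).** On $X$, the functions $\theta_\nu$ and $g_i^\nu$ are convex in $x^\nu$.

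**Assumption 2 (Smooth, tame data).** The functions $\theta_\nu,g^\nu_i$ are $C^2$ on $\mathbb R^n$ with locally Lipschitz Hessians. Their restrictions to $X$ are definable in one o-minimal structure over the real field.

Definability is the usual way to verify the Kurdyka–Łojasiewicz (KŁ) property. It holds for all semi-algebraic data and for all data that are real-analytic near $X$.

**Assumption 3 (Existence hypothesis).** One of the following holds.

- **(D)** Each map $\mathcal F_\nu$ is nonempty-valued and lower semicontinuous on $\prod_{\mu\ne\nu}X_\mu$ (Debreu [2]).
- **(R)** All players share one constraint map $g$, its components are convex on $X$, and $\{x\in X:g(x)\le0\}\neq\emptyset$ (Rosen [3]).

Kim [1] sought a distributed first-order Lagrangian method for (1) whose iterates have finite length under a KŁ assumption, without monotonicity or bounded multipliers. We show that such a method exists under Assumptions 1–3, and that it has a universal polynomial rate.

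### 1.1 Motivating Examples

**Example 1 (Descent–ascent does not suffice).** Take one player with

$$
x\in\mathbb R,\qquad \theta(x)=-x+(x-2)_+^2,\qquad g(x)=x.
$$

The assumptions of [1] hold, and $(x,\lambda)=(0,1)$ is the only KKT pair. Run Algorithm 1 of [1] with $\beta=1$, $\gamma=6$ and inner step $1/6$. This meets the requirement $\gamma\ge L+3L_g^2/\beta=5$ of that paper. Near $(0,1)$, and with $\eta=\lambda-1$, the iteration is

$$
x'=x-\eta/6,\qquad \eta'=\eta+x'.
$$

It preserves the positive definite form $6x^2-x\eta+\eta^2$. Started at $(x,\eta)=(1,\sqrt2)/10$, it stays on a small ellipse forever. Its strict descent test is always met, since $\eta$ never vanishes by irrationality. Thus Theorems 4 and 5 of [1] fail as stated, and a different mechanism is needed.

**Example 2 (No multipliers).** On $[-1,1]^2$, let player 1 minimize $x_1$ subject to $(x_1-x_2)^2\le0$. Let player 2 minimize $x_2$ subject to $(x_1+x_2)^2\le0$. The only GNE is the origin. It has no KKT multipliers, and simultaneous best responses rotate around it. Assumptions 1, 2 and (D) hold, so our results apply.

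### 1.2 Literature Review

The penalty, interior-point and augmented Lagrangian methods for general GNEPs [4, 5, 6] rely on constraint qualifications together with nonsingularity conditions or a solver for Nash subproblems. First-order and distributed methods with global guarantees typically require monotonicity and shared constraints [7, 8, 9].

The classical route past monotonicity is path following. We take the random anchor from Chow, Mallet-Paret and Yorke [10], and the squared-variable encoding of complementarity from Garcia and Zangwill [11]. Secant predictors are standard [12]. Homotopies have been applied to GNEPs under regularity conditions on the constraints [13], and semi-algebraic geometry has been used to prove that equilibrium paths converge [14].

Among recent methods, STay-ON-the-Ridge [15] follows a path to a solution of a non-monotone variational inequality on a box. It is second-order and assumes nondegeneracy. Gradient steps along homotopies appear in [16, 17], with a homotopy parameter that moves in one direction. Wang [18] constructs globally convergent continuous updates for finite games. To our knowledge, no single-loop distributed first-order method was known to converge under Assumptions 1–3.

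We also borrow Nesterov's extrapolation [19], the picture of motion along a steep valley [20], and the gradient of a squared game residual [21]. The estimate behind Theorem 1 is a form of the quantitative and asymptotic Sard theorems of [22, 23]; we include its proof. The impossibility results [27, 28] do not apply, because our players exchange gradient information and initialize their memory in a prescribed way.

### 1.3 Our Contributions

- **Momentum follows a homotopy path.** We prove that one gradient step per iteration, with momentum $k/(k+1)$, follows a regular zero curve through all its turning points (Theorem 2). The curve may be infinite, and its conditioning may deteriorate exponentially. No tangent, determinant, linear solve or global norm is computed.
- **The whole sequence converges.** Under Assumption 2, for almost every starting point, the resulting distributed method restarts finitely often and its strategies have finite length (Theorems 3 and 4).
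- **The rate has a universal exponent.** Under Assumptions 1–3, the limit is a GNE and the last iterate is an $O(k^{-r})$-equilibrium (Theorem 5). Any $r<1/12$ works, whatever the dimension, network or Łojasiewicz exponents.

Unlike [1], we require bounded boxes and Lipschitz Hessians, and we use Assumption 3 in place of the existence of a KKT point. Our constants are not explicit. Since the class contains bimatrix games, one should not expect them to be polynomial in the input size [26]. The rate is a statement about each instance. For comparison, the worst-case exponent of $1/\varepsilon$ for black-box Lipschitz fixed-point problems grows with the dimension [25].

### 1.4 Notation and Outline of the Paper

Scalar functions and juxtaposed products of vectors act componentwise, and $z_+=\max(z,0)$. The columns of $\nabla g$ are the gradients of the $g_i$. We write $H'$ for a Jacobian and $\mathbf 1$ for the all-ones vector in $\mathbb R^N$. For a matrix $J$ with no more rows than columns, $\sigma_{\min}(J)^2$ is the least eigenvalue of $JJ^T$.

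The players communicate over a connected undirected graph. We require $\mu\sim\nu$ whenever the data of one of these two players depend on the strategy of the other.

Section 2 sets up the residual, Section 3 gives the algorithm, and Section 4 states the convergence results. The proofs are in the Appendix.

## 2 Anchored Lagrangian Formulation

### 2.1 The Anchored Lagrangian System

Define

$$
\varphi(\xi)=\begin{cases}2\xi-\xi|\xi|,&|\xi|\le1,\\ \operatorname{sign}\xi,&|\xi|>1,\end{cases}
\qquad \psi(\xi)=\operatorname{sign}(\xi)\,(|\xi|-1)_+^2 .
$$

Both have Lipschitz derivatives, and $\psi(\xi)$ lies in the normal cone to $[-1,1]$ at $\varphi(\xi)$.

Player $\nu$ holds $u^\nu=(\xi^\nu,z^\nu)\in\mathbb R^{n_\nu+m_\nu}$ and a scalar $s_\nu$. Put $w^\nu=(u^\nu,s_\nu)$ and $t_\nu=e^{-s_\nu}$. The player's strategy and multiplier are

$$
x^\nu=\varphi(\xi^\nu)\in X_\nu,\qquad \lambda^\nu=(z^\nu_+)^2/t_\nu^2 .
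$$

The scaled Lagrangian is

$$
L^\nu(x)=t_\nu^2\big[\theta_\nu(x)+(\lambda^\nu)^Tg^\nu(x)\big]=t_\nu^2\theta_\nu(x)+\big((z^\nu_+)^2\big)^Tg^\nu(x).
$$

Let $d=\sum_\nu(n_\nu+m_\nu)$, and fix an *anchor* $a=(a^\nu)_\nu\in(-1,1)^d$. The residual of player $\nu$ is

$$
H^\nu=\begin{pmatrix}R^\nu\\S^\nu\end{pmatrix}
=t_\nu^3(u^\nu-a^\nu)+(1-t_\nu)^2G^\nu,\qquad
G^\nu=\begin{pmatrix}\nabla_{x^\nu}L^\nu(x)+\psi(\xi^\nu)\\ z^\nu|z^\nu|-g^\nu(x)\end{pmatrix}. \tag{2}
$$

Choose $E\in\mathbb R^{(N-1)\times N}$ such that $E^TE$ is the graph Laplacian, and set

$$
H(w)=\big(H^1,\dots,H^N,\ E(s_1,\dots,s_N)^T\big).
$$

This map has one more variable than it has equations, and

$$
V(w):=\tfrac12\|H(w)\|^2=\tfrac12\sum_\nu\|H^\nu\|^2+\tfrac12\sum_{\text{edges }\{\mu,\nu\}}(s_\nu-s_\mu)^2 .
$$

When all $s_\nu$ equal $s$, we write $t=e^{-s}$ and $H_0(u,s)=(H^1,\dots,H^N)$.

### 2.2 From Zeros of the System to a GNE

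The variables $u$ stay bounded even when the multipliers do not.

**Lemma 1.** *Under Assumption 2, there are constants $R_0,C$, independent of the anchor, with the following properties. If $t_\nu\le1$ and $\|H^\nu\|\le t_\nu^3$, then $\|u^\nu\|_\infty\le R_0$. If also $t_\nu\le1/2$, then*

$$
\big(\nabla_{x^\nu}\theta_\nu(x)+t_\nu^{-2}\,\nabla_{x^\nu}g^\nu(x)\,g^\nu(x)_+\big)^T(\tilde x^\nu-x^\nu)\ge-Ct_\nu\quad\text{for all }\tilde x^\nu\in X_\nu. \tag{3}
$$

*Proof.* See Appendix A.1.

We therefore want to keep $H$ small while $s\to\infty$. The next theorem provides a path that does so. Its conditioning decays no faster than $t^3$, however degenerate the game is.

**Theorem 1.** *Under Assumption 2, for almost every anchor there are $c,C>0$ such that:*

*(a) If $t\le c$ and $\|H_0(u,s)\|\le ct^3$, then $\|\partial_uH_0(u,s)^{-1}\|\le Ct^{-3}$.*

*(b) For $t\le c$, the zeros of $H_0$ form finitely many disjoint $C^1$ graphs $u=u_i(s)$. The function $\omega(s)=\sum_i\|u_i'(s)\|$ is nonincreasing and integrable.*

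*(c) There is a unit-speed $C^1$ curve $\gamma(\ell)=(u(\ell),s(\ell)\mathbf 1)$, $\ell\ge0$, in $H^{-1}(0)$, with $s(\ell)\geq0$ and*

$$
\gamma(0)=(a,0),\qquad \gamma'(0)=(0,\mathbf 1/\sqrt N),
$$

$$
\frac{\ell}{\sqrt N}-C\le s(\ell)\le\frac{\ell}{\sqrt N},\qquad \sigma_{\min}\big(H'(\gamma(\ell))\big)\ge c\,e^{-3\ell/\sqrt N}.
$$

*Proof.* See Appendix A.2.

We call these anchors *good*.

## 3 Algorithm

### 3.1 Motivation for Inertia

The coordinate $s$ need not increase along $\gamma$, so the path cannot in general be followed by raising $s$ on a schedule. The classical remedy computes an oriented unit vector in $\ker H'$, which involves all players at once.

We instead regard $\gamma$ as the floor of a valley of $V$ and give the iterate one push along it. Gradient steps damp motion across the valley but barely affect motion along it. With momentum $k/(k+1)$, the speed is of order $1/k$ and the distance travelled is of order $\log k$. The iterate therefore never stops, yet it moves slowly enough to stay in a valley that keeps getting flatter.

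### 3.2 Construction of a First-Order Direction

The gradient of $V$ contains one Hessian–vector product per player, which we replace by a difference of gradients. With $\varrho_\nu=(1-t_\nu)^2$, player $\nu$ forms

$$
\pi^\nu=\varrho_\nu\big[\nabla_xL^\nu(x^\nu+R^\nu,x^{-\nu})-\nabla_xL^\nu(x)-\nabla_xg^\nu(x)S^\nu\big]\in\mathbb R^n. \tag{4}
$$

Its block $\pi^\nu_\mu$ vanishes unless $\mu=\nu$ or $\mu\sim\nu$. The direction $D=(D^\nu)_\nu$ has components

$$
\begin{aligned}
D^\nu_\xi&=\big(t_\nu^3+\varrho_\nu\psi'(\xi^\nu)\big)R^\nu+\varphi'(\xi^\nu)\sum_\mu\pi^\mu_\nu,\\
D^\nu_z&=2\varrho_\nu z^\nu_+\big(\nabla_{x^\nu}g^\nu(x)^TR^\nu\big)+\big(t_\nu^3+2\varrho_\nu|z^\nu|\big)S^\nu,\\
D^\nu_s&=(\partial_{s_\nu}H^\nu)^TH^\nu+\sum_{\mu\sim\nu}(s_\nu-s_\mu).
\end{aligned} \tag{5}
$$

Each player needs only values and gradients of its own functions, at two points.

**Lemma 2.** *Under Assumption 2 there is $K\ge1$ such that, on*

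$$
U=\{w:\|u\|_\infty\le R_0+1,\ s_\nu\ge-1\text{ for all }\nu\},
$$

*the Jacobian $H'$ is bounded by $K$ and is $K$-Lipschitz, and $\|D-H'^TH\|\le K\|H\|^2$.*

*Proof.* See Appendix B.

### 3.3 Description of Algorithm

**Algorithm 1 (Inertial Lagrangian method).** Fix $0<r<\kappa<\bar r<1/12$ and an integer $k_0\ge3$. Each player draws its anchor block $a^\nu$ once, uniformly and independently. All players then perform the following steps in parallel.

> **Step 0.** Set $k=k_0$, $h=1/\log k_0$, $y^{\nu,k}=(a^\nu,0)$ and $y^{\nu,k-1}=(a^\nu,-\kappa/k_0)$.
>
> **Step 1.** Set
> $$w^{\nu,k}=y^{\nu,k}+\frac{k}{k+1}\,(y^{\nu,k}-y^{\nu,k-1}).$$
> Send the strategy $x^{\nu,k}$ and the scalar $s^k_\nu$ of $w^{\nu,k}$ to the neighbours.
>
> **Step 2.** Evaluate (2) and (4) at $w^k$, and send $\pi^\nu_\mu$ to each neighbour $\mu$.
>
> **Step 3.** Set $y^{\nu,k+1}=w^{\nu,k}-hD^\nu(w^k)$.
>
> **Step 4.** Check the local conditions
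> $$\|H^\nu(w^k)\|\le k^{-5/4},\qquad |s^k_\nu-s^k_\mu|\le k^{-5/4}\quad(\mu\sim\nu), \tag{T1}$$
> $$r\log k-\log k_0\le s_\nu^k\le\bar r\log k, \tag{T2}$$
> $$\|w^{\nu,k}-w^{\nu,k-1}\|\le(\log k_0)/k\quad(\text{if }k>k_0). \tag{T3}$$
> If any player's check fails, all players double $k_0$ and return to Step 0. Otherwise increase $k$ by one and return to Step 1.

A *run* is the stretch between two restarts. The restart signal is the only non-local operation, and its purpose is to find a large enough $k_0$. No player needs to know a Lipschitz constant, the number of players or the whole graph.

## 4 Convergence Analysis

We first prove a general theorem on following a curve by inertia. It implies that some run never ends. We then show that any such run has finite length and approaches an equilibrium.

### 4.1 Key Properties of Algorithm 1

For a symmetric matrix $0\prec B\prec I$, define the norm

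$$
\|(f,\Delta)\|_B^2=f^TBf+\Delta^T(I-B)\Delta .
$$

It serves as our potential function, and it contracts even when the momentum equals one.

**Lemma 3.** *Let $\sigma>0$, $\sigma^2I\preceq B\preceq I/2$ and $m\in[0,1]$. If $f^+=(I-B)(f+m\Delta)+\eta$, then*

$$
\|(f^+,f^+-f)\|_B\le(1-\sigma^2/2)\,\|(f,\Delta)\|_B+\|\eta\|.
$$

*Proof.* See Appendix C.1.

**Theorem 2 (Path following by inertia).** *Fix $K\ge1$, $b>0$, $0<v_-<v<v_+$ and $\alpha$ with $\beta:=bv_+<\alpha<1/4$. There are $k_*$ and $C$, depending only on these numbers, such that the following holds for every $k_0\ge k_*$.*

*Let $F:\mathbb R^{M+1}\to\mathbb R^M$ be $C^1$, let $\gamma:[0,\infty)\to F^{-1}(0)$ be a unit-speed $C^1$ curve, and let $P:\mathbb R^{M+1}\to\mathbb R^{M+1}$. Assume that:*

*(i) on each unit ball centred on $\gamma$, $F'$ is $K$-Lipschitz and $\|P-F'^TF\|\le K\|F\|^2$;*

*(ii) $\|F'(\gamma(\ell))\|\le1/\sqrt2$ and $\sigma_{\min}(F'(\gamma(\ell)))\ge k_0^{-\beta}e^{-b(\ell-1)}$ for all $\ell\geq 0$.*

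*Start from $y^{k_0}=\gamma(0)$ and $y^{k_0-1}=\gamma(0)-(v/k_0)\gamma'(0)$, and iterate*

$$
w^k=y^k+\frac k{k+1}(y^k-y^{k-1}),\qquad y^{k+1}=w^k-P(w^k).
$$

*Then for every $k\ge k_0$ there is $\ell_k\in[v_-\log(k/k_0),\,v_+\log(k/k_0)]$ such that*

$$
\|w^k-\gamma(\ell_k)\|\le C/k,\qquad \|w^{k+1}-w^k\|\le C/k,\qquad\|F(w^k)\|\le k^{3\alpha-2}.
$$

*Proof.* See Appendix C.2.

**Theorem 3 (Finitely many restarts).** *Let Assumption 2 hold and let the anchor be good. Every run with sufficiently large $k_0$ passes all checks forever. In particular, Algorithm 1 restarts finitely often.*

*Proof.* See Appendix C.3.

### 4.2 Main Convergence Results

From now on, $k$ is the counter of the final run. It differs from the total number of iterations by a constant. The anchor drawn by the algorithm is good with probability one.

**Theorem 4 (Global convergence).** *Let Assumption 2 hold and let the anchor be good. Then*

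$$
\sum_k\|u^{k+1}-u^k\|<\infty\qquad\text{and}\qquad\sum_k\|x^{k+1}-x^k\|<\infty .
$$

*Hence $x^k$ converges to a point $\bar x\in X$.*

*Proof.* See Appendix D.1.

**Theorem 5 (Equilibrium and last-iterate rate).** *Let Assumption 2 hold and let the anchor be good. There is a constant $C$, depending on the game, the graph, the anchor and the inputs of Algorithm 1, such that:*

*(a) Under Assumptions 1 and 3, the limit $\bar x$ is a GNE, and every $x^k$ is a $Ck^{-r}$-equilibrium.*

*(b) If all $m_\nu=0$, then, without any convexity,*

$$
\max_{\tilde x^\nu\in X_\nu}\nabla_{x^\nu}\theta_\nu(x^k)^T(x^{\nu,k}-\tilde x^\nu)\le Ck^{-r}\quad\text{for every }\nu,
$$

*and $\bar x$ satisfies every player's first-order optimality condition.*

*Proof.* See Appendix D.2.

Part (b) includes nonconvex–nonconcave min-max problems on boxes whose objective satisfies Assumption 2.

## 5 Conclusions

For smooth, tame, player-convex games on bounded boxes, the hypotheses under which Debreu and Rosen proved existence also suffice for convergence of a distributed first-order method. Inertia supplies the orientation that path-following methods usually compute centrally. Definability supplies both the finite length and the universal exponent. Our analysis assumes synchronous updates and exact arithmetic. We report no experiments and do not claim that $1/12$ is optimal.

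# Appendix

## A Proofs of Results in Section 2

We use the following standard facts about o-minimal structures [24].

- **(O1)** A definable set differs from its interior by a null set. A definable map is $C^1$ on an open subset of its domain whose complement in the domain is null.
- **(O2)** Every definable family of nonempty sets has a definable selection.
- **(O3)** In a definable family of functions of one variable, each member is piecewise monotone, with a uniformly bounded number of pieces.
- **(O4)** Suppose a definable subset of $\mathbb R^d\times(0,\delta)$ has discrete slices. Then over some $(0,\delta')$ it is a finite disjoint union of graphs of definable $C^1$ maps.

### A.1 Proof of Lemma 1

We drop the index $\nu$. Since $x\in X$, the data and their gradients are bounded.

Suppose $|z_i|>2$ and $z_i^2\ge\max_X|g_i|$. Then (2) gives $\operatorname{sign}(z_i)S_i>t^3$, which is excluded. So $z$ is bounded, and hence $\|\nabla_{x^\nu}L\|_\infty\le C_1$ for a constant $C_1$. In the same way, $|\xi_i|>2$ and $(|\xi_i|-1)^2\ge C_1$ would give $\operatorname{sign}(\xi_i)R_i>t^3$. This proves the first claim.

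If $t\le1/2$, then (2) gives $\|G\|=O(t^3)$. Because $z_+^2=(z|z|)_+$, the second block of $G$ yields $z_+^2=g(x)_++O(t^3)$. The first block then yields

$$
t^2\nabla_{x^\nu}\theta(x)+\nabla_{x^\nu}g(x)\,g(x)_++\psi(\xi)=O(t^3).
$$

Take the inner product with $\tilde x^\nu-x^\nu$, use $\psi(\xi)^T(\tilde x^\nu-x^\nu)\le0$, and divide by $t^2$. ∎

### A.2 Proof of Theorem 1

Write

$$
H_0(u,s)=t^3\big(\Phi(u,t)-a\big),\qquad \Phi(u,t)=u+t^{-3}(1-t)^2G(u,t).
$$

The map $\Phi$ is definable and $C^1$ on $\mathbb R^d\times(0,\infty)$, and it does not depend on $a$. Let $Q=(-1,1)^d$. By Lemma 1, if $\Phi(u,t)\in Q$ and $t\le1$, then $\|u\|_\infty\le R_0$.

**Regular values.** Suppose the critical values of $\Phi$ had positive measure. By (O1) and (O2), on some open set there would be a $C^1$ map $\chi$ into the critical points with $\Phi\circ\chi=\mathrm{id}$. Differentiation shows that $\Phi'$ is onto at those points, a contradiction. So almost every $a$ is a regular value.

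**Near-critical values.** For $\delta,t\in(0,1]$, put

$$
\mathcal K_{\delta,t}=\{a\in Q:\ \Phi(u,t)=a\text{ and }\sigma_{\min}(\partial_u\Phi(u,t))<\delta\text{ for some }u\}.
$$

Select such a point $u=\chi(a)$, definably in $(a,\delta,t)$. At almost every $a\in\mathcal K_{\delta,t}$ we have $\partial_u\Phi\cdot\chi'=I$, and therefore $\|\chi'\|\ge1/\delta$.

Extend $\chi$ by zero to $Q$. Its components are bounded by $R_0$. By (O3), they have uniformly bounded variation on every line parallel to an axis. Fubini's theorem gives

$$
\operatorname{vol}\mathcal K_{\delta,t}\le\delta\sum_{i,j}\int_Q|\partial_i\chi_j|\le C\delta, \tag{6}
$$

with $C$ independent of $\delta$ and $t$.

**Proof of (a).** Let

$$
A_\delta=Q\setminus\bigcup_{0<t\le\delta}\mathcal K_{\delta,t}.
$$

Suppose $a\in Q$ belongs to no $A_{1/j}$, $j\in\mathbb N$. For each $\delta$, the definable set $\{t:a\in\mathcal K_{\delta,t}\}$ then accumulates at $0$, so it contains an interval $(0,t_1)$. Thus $a\in\liminf_j\mathcal K_{\delta,1/j}$. By (6) and Fatou's lemma, this set has measure at most $C\delta$. Since $\delta$ is arbitrary, such anchors form a null set.

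By (O1), almost every anchor is therefore a regular value lying in the interior of some $A_{1/j}$. Fix such an anchor. For small $c$, the conditions $t\le c$ and $\|\Phi(u,t)-a\|\le c$ imply $\sigma_{\min}(\partial_u\Phi)\ge1/j$. As $\partial_uH_0=t^3\partial_u\Phi$, this proves (a).

**Proof of (b).** Let $Z=\{(u,t):0<t\le1,\ \Phi(u,t)=a\}$. By (a), its slices are discrete for small $t$, so (O4) gives the graphs. They are bounded and definable in $t$, and hence have finite length by (O3). Thus $\omega$ is integrable in $s$.

Since $d/ds=-t\,d/dt$, the function $\omega$ is definable as a function of $t$, so it is eventually monotone. Being nonnegative and integrable in $s$, it is eventually nonincreasing in $s$. Decrease $c$ accordingly.

**Proof of (c).** At $t=1$ we have $\Phi=u$, $\partial_u\Phi=I$ and $\partial_t\Phi=0$. Hence $Z$ is a one-dimensional $C^1$ manifold with the single boundary point $(a,1)$, where its tangent is parallel to the $t$-axis.

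The component of that point is therefore a half-line. Its intersection with each set $\{t\ge\varepsilon\}$ is compact, so $t\to0$ along it. Its tail is consequently one of the graphs in (b).

Map this component to $(u,s\mathbf 1)$ and parametrize it by arc length to obtain $\gamma$. Clearly $\sqrt N s(\ell)\le\ell$. The $u$-component has finite length and $s$ is eventually increasing, so $\ell\le\sqrt Ns(\ell)+C$.

On $Z$ we have $H_0'=t^3[\partial_u\Phi,\,-t\partial_t\Phi]$. Hence $\sigma_{\min}(H_0')\ge ct^3$ for some $c>0$. This follows from (a) for small $t$, and from regularity and compactness for the remaining $t$.

It remains to pass from $H_0$ to $H$. To solve $H'\dot w=(\eta,\eta')$ at a point of $\gamma$, first choose $\dot s\in\mathbb R^N$ with $E\dot s=\eta'$ and $\|\dot s\|\le C\|\eta'\|$. The direction $(0,\dot s)$ contributes $O(\|\eta'\|)$ to the first block. Correct that block by adding a direction $(\dot u,\dot s_0\mathbf 1)$, on which $H'$ acts as $(H_0',0)$. The resulting solution has norm at most $Ct^{-3}\|(\eta,\eta')\|$. After decreasing $c$,

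$$
\sigma_{\min}(H')\ge ct^3\ge ce^{-3\ell/\sqrt N}.\qquad∎
$$

## B Proof of Lemma 2

Each $H^\nu$ is a polynomial in $t_\nu=e^{-s_\nu}\in(0,e]$. Its coefficients are functions of $u$ whose derivatives are Lipschitz on bounded sets. The last block of $H$ is linear. This gives the two bounds on $H'$.

By the chain rule, (5) equals $\nabla V=H'^TH$ when the difference of gradients in (4) is replaced by $\nabla^2_{x,x^\nu}L^\nu(x)R^\nu$. On $U$, the quantities $z^\nu,t_\nu,R^\nu$ are bounded, and the Hessians of the data are Lipschitz on bounded sets. So the replacement changes $D$ by $O(\sum_\nu\|R^\nu\|^2)$. ∎

## C Proofs of Key Results in Section 4.1

### C.1 Proof of Lemma 3

Since $\|(\eta,\eta)\|_B=\|\eta\|$, the triangle inequality reduces the claim to $\eta=0$. Diagonalize $B$ and consider one eigenvalue $\zeta$. Put $\delta=m\Delta$ and $p=f+\delta$. Then $f^+=(1-\zeta)p$ and $f^+-f=\delta-\zeta p$. Therefore

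$$
\begin{aligned}
\zeta(f^+)^2+(1-\zeta)(f^+-f)^2
&=(1-\zeta)\big[\zeta p^2-2\zeta\delta p+\delta^2\big]\\
&=(1-\zeta)\big[\zeta f^2+(1-\zeta)m^2\Delta^2\big].
\end{aligned}
$$

Sum over the eigenvalues, and use $\zeta\ge\sigma^2$, $m\le1$ and $\sqrt{1-\sigma^2}\le1-\sigma^2/2$. ∎

### C.2 Proof of Theorem 2

All $O(\cdot)$ and $o(\cdot)$ bounds below depend only on $K,b,v_-,v,v_+,\alpha$. In particular, they are uniform in $k_0$ and $F$. Each statement requiring large $k$ is ensured by enlarging $k_*$.

We construct $\ell_k$ inductively, starting from $\ell_{k_0}=0$. Write $m_k=k/(k+1)$ and

$$
T_k=\gamma'(\ell_k),\qquad J_k=F'(\gamma(\ell_k)),\qquad B_k=J_kJ_k^T,
$$

$$
e_k=y^k-\gamma(\ell_k),\qquad d_k=y^k-y^{k-1},\qquad v_k=T_k^Td_k,
$$

$$
f_k=F(y^k),\qquad\Delta_k=f_k-f_{k-1},\qquad \mathcal E_k=\|(f_k,\Delta_k)\|_{B_k}.
$$

The kernel of $J_k$ is spanned by $T_k$. The induction hypotheses are:

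- **(I1)** $v_-\log(k/k_0)\le\ell_k\le v_+\log(k/k_0)$, $\ e_k\perp T_k$, and $\|e_k\|\le k^{4\alpha-2}$.
- **(I2)** $\mathcal E_k\le k^{2\alpha-2}$.
- **(I3)** $\|d_k\|\le2v/k$ and $|kv_k-v|\le\sum_{j=k_0}^{k-1}j^{4\alpha-2}$.

Since $4\alpha-2<-1$, we may assume that the last sum is always at most

$$
\eta_0=\tfrac12\min(v-v_-,\,v_+-v).
$$

At $k=k_0$ we have $e_k=0$, $f_k=0$ and $d_k=(v/k)T_k$. Also $\Delta_k=O(k^{-2})$, because $J_kT_k=0$. So the hypotheses hold at $k_0$. Assume now that they hold at $k$.

**Step 1: local geometry.** By (ii) and (I1),

$$
\sigma_{\min}\big(F'(\gamma(\ell))\big)\ge k^{-\beta}\qquad(\ell_k\le\ell\le\ell_k+1). \tag{7}
$$

For $\ell,\ell'$ in this interval, the component of $\gamma'(\ell')$ orthogonal to $\gamma'(\ell)$ has norm at most

$$
k^\beta\big\|\big(F'(\gamma(\ell))-F'(\gamma(\ell'))\big)\gamma'(\ell')\big\|\le Kk^\beta|\ell-\ell'|.
$$

Nearby unit tangents make an acute angle, by continuity. Hence $\gamma'$ is $2Kk^\beta$-Lipschitz locally, and so on the whole interval.

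For points $w,\tilde w$ within $O(1/k)$ of $\gamma(\ell_k)$, condition (i) gives

$$
F(w)-F(\tilde w)=J_k(w-\tilde w)+O(k^{-2}). \tag{8}
$$

By (I1) and (I3), this applies to $y^{k-1}$, $y^k$ and $w^k$.

**Step 2: the new velocity.** Put $\rho=k^{2\alpha+\beta-2}=o(1/k)$. By (I2) and (7),

$$
\|f_k\|\le\rho,\qquad\|\Delta_k\|\le\sqrt2\,k^{2\alpha-2}.
$$

By (8), $J_kd_k=\Delta_k+O(k^{-2})$. Then (7) gives $d_k=v_kT_k+O(\rho)$. Using (8) and (i) once more,

$$
F(w^k)=f_k+m_k\Delta_k+O(k^{-2})=O(\rho),\qquad P(w^k)=J_k^TF(w^k)+O(\rho/k). \tag{9}
$$

The range of $J_k^T$ is orthogonal to $T_k$. Since $d_{k+1}=m_kd_k-P(w^k)$, we obtain

$$
d_{k+1}=\big(m_kv_k+O(\rho/k)\big)T_k+q_k,\qquad q_k\perp T_k,\quad\|q_k\|=O(\rho). \tag{10}
$$

Moreover, $(k+1)m_kv_k=kv_k$ lies in $[v-\eta_0,v+\eta_0]\subset[v/2,3v/2]$. Hence $\|d_{k+1}\|\le2v/(k+1)$, and (8) also applies to $y^{k+1}$.

**Step 3: the new point on the curve.** For $0\le\delta\le2v/k$, Step 1 gives

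$$
\gamma(\ell_k+\delta)=\gamma(\ell_k)+\delta T_k+O(k^{\beta-2}).
$$

Together with (I1) and (10), this yields

$$
y^{k+1}-\gamma(\ell_k+\delta)=(m_kv_k-\delta)T_k+O(k^{4\alpha-2}).
$$

Choose $\delta\in[0,2v/k]$ to minimize the norm of the left side, and set $\ell_{k+1}=\ell_k+\delta$. Since $k^{4\alpha-2}=o(1/k)$,

$$
\delta=m_kv_k+o(1/k),\qquad\|e_{k+1}\|=o(1/k).
$$

The minimizer is interior, so $e_{k+1}\perp T_{k+1}$. By the choice of $\eta_0$,

$$
v_-\log(1+1/k)\le\delta\le v_+\log(1+1/k).
$$

This gives the bounds on $\ell_{k+1}$ in (I1).

**Step 4: contraction across the curve.** By (8) and (9),

$$
f_{k+1}=F(w^k)-J_kP(w^k)+O(k^{-2})=(I-B_k)(f_k+m_k\Delta_k)+O(k^{-2}).
$$

We have $\|B_{k+1}-B_k\|=O(1/k)$, and both $B_k$ and $I-B_k$ are at least $k^{-2\beta}I$. Thus

$$
\|\cdot\|_{B_{k+1}}\le\big(1+O(k^{2\beta-1})\big)\|\cdot\|_{B_k}.
$$

Lemma 3 now gives

$$
\mathcal E_{k+1}\le k^{2\alpha-2}\Big(1-\tfrac12k^{-2\beta}+O(k^{2\beta-1})+O(k^{-2\alpha})\Big).
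$$

Because $\beta<\alpha<1/4$, both error terms and $1/k$ are $o(k^{-2\beta})$. Therefore

$$
\mathcal E_{k+1}\le k^{2\alpha-2}(1-2/k)\le(k+1)^{2\alpha-2},
$$

which is (I2) at $k+1$.

Since $e_{k+1}\perp T_{k+1}$ and $\|e_{k+1}\|=o(1/k)$, Taylor's formula and (7) give

$$
k^\beta\mathcal E_{k+1}\ge\|f_{k+1}\|\ge k^{-\beta}\|e_{k+1}\|-\tfrac K2\|e_{k+1}\|^2\ge\tfrac12k^{-\beta}\|e_{k+1}\|.
$$

So $\|e_{k+1}\|\le2k^{2\beta}(k+1)^{2\alpha-2}\le(k+1)^{4\alpha-2}$. This completes (I1).

**Step 5: near-conservation of $kv_k$.** Step 1 gives $\|T_{k+1}-T_k\|=O(k^{\beta-1})$. As both are unit vectors, $T_{k+1}^TT_k=1+O(k^{2\beta-2})$. Also $T_{k+1}^Tq_k=(T_{k+1}-T_k)^Tq_k$. From (10),

$$
v_{k+1}=m_kv_k+O(\rho/k)+O(k^{2\beta-3})+O(\rho k^{\beta-1})=m_kv_k+O(k^{2\alpha+2\beta-3}).
$$

Multiplying by $k+1$ and using $\beta<\alpha$ gives

$$
|(k+1)v_{k+1}-kv_k|\le k^{4\alpha-2}.
$$

This completes (I3), and with it the induction.

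The first two estimates of the theorem follow from (I1) and (I3). The third follows from (9), since $\rho=o(k^{3\alpha-2})$. ∎

### C.3 Proof of Theorem 3

Apply Theorem 2 to the curve of Theorem 1(c), with

$$
F=\sqrt h\,H,\qquad P=hD,\qquad b=3/\sqrt N,\qquad(v_-,v,v_+)=\sqrt N\,(r,\kappa,\bar r).
$$

Then $\beta=3\bar r<1/4$. Fix $\alpha\in(\beta,1/4)$.

By Lemma 1, the unit balls centred on $\gamma$ lie in $U$. Since $h<1$, Lemma 2 gives (i) with $K$ independent of $k_0$. Condition (ii) holds once

$$
\sqrt h\,K\le1/\sqrt2\qquad\text{and}\qquad\sqrt h\,c\ge e^bk_0^{-\beta}.
$$

Both are true for large $k_0$, because $h=1/\log k_0$. Step 0 of the algorithm is exactly the initialization in Theorem 2.

For large $k_0$ and all $k\ge k_0$, we obtain

$$
\|H(w^k)\|\le\sqrt{\log k}\;k^{3\alpha-2}\le k^{-5/4}.
$$

This implies (T1). The step bound in Theorem 2 implies (T3). Finally, Theorem 1(c) gives a constant $C$, independent of $k_0$, such that

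$$
r\log(k/k_0)-C\le s_\nu^k\le\bar r\log(k/k_0)+C.
$$

This implies (T2) for large $k_0$. ∎

## D Proofs of Main Convergence Results in Section 4.2

The final run may have a smaller $k_0$ than Theorem 3 requires. We therefore use only that it satisfies (T1)–(T3) forever. Constants may now depend on its $k_0$.

Put $\beta=3\bar r<1/4$. By (T1) and (T2),

$$
t_\nu^k\le k_0k^{-r},\qquad (t^k_\nu)^3\ge k^{-\beta}\ge k^{-5/4}\ge\|H^\nu(w^k)\|. \tag{11}
$$

So Lemma 1 applies for all large $k$, and in particular $\|u^k\|_\infty\le R_0$.

### D.1 Proof of Theorem 4

Write $s^k=s_1^k$. By (T1) and connectivity, all $s^k_\nu$ are within $Nk^{-5/4}$ of $s^k$. Hence

$$
\|H_0(u^k,s^k)\|=O(k^{-5/4}).
$$

By (11) and Theorem 1(a), the matrix $A_k=\partial_uH_0(u^k,s^k)$ satisfies $\|A_k^{-1}\|=O(k^\beta)$ for large $k$.

Let $\mathcal B_k$ be the closed ball of radius $k^{-1/2}$ about $u^k$. Let $I_k$ be the segment between $s^k$ and $s^{k+1}$. By (T3), $|I_k|=O(1/k)$, and $u^{k+1}\in\mathcal B_k$ for large $k$. For $(u,s)\in\mathcal B_k\times I_k$, Lemma 2 gives

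$$
\|I-A_k^{-1}\partial_uH_0(u,s)\|=O(k^{\beta-1/2}),\qquad\|A_k^{-1}H_0(u^k,s)\|=O(k^{\beta-1})=o(k^{-1/2}).
$$

For large $k$, the map $u\mapsto u-A_k^{-1}H_0(u,s)$ is therefore a $\tfrac12$-contraction of $\mathcal B_k$ into itself. Its fixed point $\hat u(s)$ is a zero of $H_0(\cdot,s)$, depends continuously on $s\in I_k$, and satisfies

$$
\|u-\hat u(s)\|\le2\|A_k^{-1}H_0(u,s)\|\qquad(u\in\mathcal B_k).
$$

By continuity, $\hat u$ coincides on $I_k$ with one of the graphs in Theorem 1(b). Apply the last inequality at $(u^k,s^k)$ and at $(u^{k+1},s^{k+1})$. This gives

$$
\|u^{k+1}-u^k\|\le Ck^{\beta-5/4}+\int_{I_k}\omega\le Ck^{\beta-5/4}+\frac Ck\,\omega(r\log k-\log k_0),
$$

where the second inequality uses (T2) and the monotonicity of $\omega$.

The first term is summable because $\beta<1/4$. The second is summable by the integral test and the substitution $s=r\log k-\log k_0$, because $\omega$ is integrable. So $(u^k)$ has finite length. Since $\varphi$ is Lipschitz, so does $(x^k)$. ∎

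### D.2 Proof of Theorem 5

It suffices to treat large $k$, because the data are bounded on $X$ and $C$ may be enlarged. Write $x=x^k$ and $t_\nu=t_\nu^k$. By (11), inequality (3) holds with $t_\nu=O(k^{-r})$.

**Part (b).** When all $m_\nu=0$, inequality (3) is the stated bound. Letting $k\to\infty$ gives the first-order conditions at $\bar x$.

**Part (a).** By Assumption 1, the function $\theta_\nu+\|g^\nu_+\|^2/(2t_\nu^2)$ is convex in $x^\nu$. Its gradient is the vector in (3). Hence, for all $\tilde x^\nu\in\mathcal F_\nu(x^{-\nu})$,

$$
\theta_\nu(x)+\frac{\|g^\nu(x)_+\|^2}{2t_\nu^2}\le\theta_\nu(\tilde x^\nu,x^{-\nu})+Ct_\nu. \tag{12}
$$

This gives the second condition of Definition 1 with $\varepsilon=O(k^{-r})$. It remains to bound the constraint violation and to identify the limit.

*Case (D).* The set $\mathcal F_\nu(x^{-\nu})$ is nonempty and $\theta_\nu$ is bounded on $X$. So (12) gives $\|g^\nu(x)_+\|=O(t_\nu)$, and $\bar x$ is feasible for every player.

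Let $\tilde x^\nu\in\mathcal F_\nu(\bar x^{-\nu})$. By lower semicontinuity, there are $\tilde x^{\nu,k}\in\mathcal F_\nu(x^{-\nu,k})$ converging to $\tilde x^\nu$. Passing to the limit in (12) gives $\theta_\nu(\bar x)\le\theta_\nu(\tilde x^\nu,\bar x^{-\nu})$. Thus $\bar x$ is a GNE.

*Case (R).* Put $t=t_1$. By (T1) and (11), $t_\nu/t\to1$ and

$$
|t_\nu^{-2}-t^{-2}|=O(t^{-2}k^{-5/4})=O(t).
$$

So (3) holds for all players with the common value $t$, after enlarging $C$.

Let $\tilde x\in X$ satisfy $g(\tilde x)\le0$. Joint convexity gives

$$
\big(\nabla g(x)\,g(x)_+\big)^T(\tilde x-x)\le g(x)_+^T\big(g(\tilde x)-g(x)\big)\le-\|g(x)_+\|^2 .
$$

Summing (3) over the players, we obtain

$$
\sum_\nu\nabla_{x^\nu}\theta_\nu(x)^T(\tilde x^\nu-x^\nu)\ge t^{-2}\|g(x)_+\|^2-Ct.
$$

The left side is bounded, so $\|g(x)_+\|=O(t)$ and $\bar x$ is feasible. In the limit,

$$
\sum_\nu\nabla_{x^\nu}\theta_\nu(\bar x)^T(\tilde x^\nu-\bar x^\nu)\ge0\qquad\text{for every feasible }\tilde x .
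$$

Take $\tilde x=(\tilde x^\nu,\bar x^{-\nu})$ with $\tilde x^\nu\in\mathcal F_\nu(\bar x^{-\nu})$. Convexity of $\theta_\nu$ in $x^\nu$ then shows that $\bar x$ is a GNE. ∎
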